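# Key-Terms versus Items in Gaussian Conversational Bandits: Simulation and Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational contextual bandits speed up learning by asking the user about key-terms, each a weighted average of many items. A central motivation is that a key-term should reveal more than a single item. However, it has been unknown how large this advantage can be made by better key-terms or better algorithms. We determine it for fixed contextual vectors in $\mathbb R^d$ and independent Gaussian noise of a known common variance, when any item in the catalog may be asked about. Reproducing the answers to $b$ adaptively chosen key-terms, exactly and one at a time, takes

$$b+\Theta\big(d\log(2+\min\{b/d,\;d\})\big)$$

item questions in expectation in the worst case, for all $b\ge1$ and $d\ge2$. Key-terms therefore save $O(d\log d)$ questions however long the conversation lasts, and an explicit catalog built from a Latin square attains this saving. Regret lower bounds for item questions consequently transfer to every key-term algorithm after an additive change of budget. If all key-terms are asked in one batch, $b+12d$ item questions suffice, improving the $b+O(d+\sqrt{bd})$ given by spectral rounding.

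## 1 Introduction

A recommender based on contextual bandits learns a user's preference from her reactions to items, which can take many rounds. Zhang, Xie, Li and Lui [1] proposed to shorten this phase with occasional questions about *key-terms*, such as categories or topics. The expected answer for a key-term is a weighted average of the expected rewards of its items. In their experiments, their algorithm ConUCB outperforms Arm-Con, a baseline that spends the same budget on individual items. They conclude that key-term conversations are the more efficient kind.

We ask how far this advantage can be pushed if the key-terms, the weights and the algorithm may all be redesigned.

To see the issue, suppose an agent wants to know how much the user likes jazz, but may only ask about songs. It could ask about a random jazz song. With binary feedback this reproduces the key-term answer exactly. With the Gaussian feedback used in the synthetic experiments of [1], it does not: the variation between songs adds to the noise and may dwarf it. Indeed, one key-term question can be worth $d$ item questions. We show that this exchange rate cannot be sustained.

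There are two challenges: *(1) how to choose items so that their deviations from the key-terms cancel, without knowing which key-terms come next, and (2) how to build a catalog in which every such cancellation is costly.*

Under the Gaussian model of Section 2, our contributions are as follows:

- We give an algorithm that exactly simulates any $b$ key-term questions with at most $b+3d+d\log_2(2+b/d)$ item questions. This yields a regret lower bound for all key-term algorithms. A second algorithm has expected overhead $O(d\log d)$ over an unlimited conversation (Section 3).
- We construct a catalog on which every exact simulation has overhead of the same order as the better of these two bounds. A second example shows that an overhead of order $d$ is needed even to match regret (Section 4).
- We reduce the overhead to $12d$ for a single batch, and give an approximate simulation for time-varying contexts and bounded preferences (Section 5).

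## 2 Problem Formulation

We first recall the model of [1], and then define the cost of replacing key-terms by items.

### 2.1 Conversational Contextual Bandit

There is a finite catalog $\mathcal A$ of arms (items), with unit contextual vectors $x_a\in\mathbb R^d$. These vectors are fixed, except in Theorem 10. The user has an unknown preference $\theta\in\mathbb R^d$.

At round $t$ the agent is offered a set $\mathcal A_t\subseteq\mathcal A$, which may depend on earlier recommendations and rewards. It recommends $a_t\in\mathcal A_t$ and observes $x_{a_t}^\top\theta$ plus independent noise. Its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}x_a^\top\theta-x_{a_t}^\top\theta\Big).$$

Arms are linked to key-terms by a graph with weights $W=[w_{a,k}]\ge0$, where $\sum_kw_{a,k}=1$. Key-term $k$ has the vector

$$\tilde x_k=\sum_ap_k(a)x_a,\qquad p_k(a)=\frac{w_{a,k}}{\sum_{a'}w_{a',k}}.$$

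The *arms of* $k$ are those with $p_k(a)>0$.

A *key-term question* returns a sample from $N(\tilde x_k^\top\theta,\sigma^2)$. An *item question*, about any $a\in\mathcal A$, returns a sample from $N(x_a^\top\theta,\sigma^2)$. Here $\sigma>0$ is known and all noises are independent. Questions may be repeated and incur no regret.

A *budget* $b(t)$ caps the total number of questions asked through round $t$. Within this cap the agent chooses when to ask.

### 2.2 Simulating Key-Terms by Items

A *simulator* knows the catalog, the graph and $\sigma$. It receives key-term requests one at a time, with vectors $y_1,y_2,\dots$. Before replying to a request, it may ask finitely many item questions and use private randomness.

The simulator is *exact* if its replies have the same joint law as the user's answers, for every $\theta\in\mathbb R^d$ and every adaptive rule for choosing requests. Let $m_i$ be the number of item questions asked up to the $i$-th reply. We call $m_i-i$ the *overhead*, and define

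$$H(b,d)=\sup_{\text{catalog, graph}}\ \inf_{\text{exact simulator}}\ \sup_{\theta,\ \text{rule},\ i\le b}\ \mathbb E[m_i-i].$$

This is the largest number of questions that access to key-terms can save.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $b\ge1$ and $d\ge2$,*

$$c\,d\log\big(2+\min\{b/d,d\}\big)\le H(b,d)\le C\,d\log\big(2+\min\{b/d,d\}\big).$$

All proofs are in the Appendix.

## 3 Algorithm & Theoretical Analysis

In this section we describe how to form replies and how to select items, and then bound the overhead. For the upper bounds with fixed vectors we assume that the arms span $\mathbb R^d$; otherwise we work in their span. Write $\|x\|_A^2=x^\top Ax$.

### 3.1 Simulation Algorithm

**Forming replies.** Let $M_i$ be the sum of $xx^\top$ over the first $m_i$ item questions, and let $\tilde M_i=\sum_{j\le i}y_jy_j^\top$. The simulator stores its unused information in a matrix $S$ and a vector $\xi$, both initially zero.

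An item question $x$ with answer $r$ adds $xx^\top$ to $S$ and $rx$ to $\xi$. A request $y$ with $S\succeq yy^\top$ is served by

$$\tilde r=y^\top S^+\xi+\sigma\sqrt{1-y^\top S^+y}\;\zeta,\qquad \xi\leftarrow\xi-\tilde ry,\qquad S\leftarrow S-yy^\top. \tag{1}$$

Here $S^+$ is the pseudoinverse and $\zeta\sim N(0,1)$ is fresh. The next lemma is a sequential form of the classical comparison of linear normal experiments [6].

**Lemma 2.** *(a) Suppose items are selected using only the requests and private coins, and that $M_i\succeq\tilde M_i$ always holds. Then Eq. (1) gives an exact simulator, and the request sequence is independent of those coins.*

*(b) For any exact simulator and any fixed request sequence, $M_i\succeq\tilde M_i$ holds almost surely under $\theta=0$, for every $i$.*

**Item selection.** We use two known facts: Fedorov's exchange formula [7], and the existence of small volumetric spanners [8].

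**Lemma 3.** *(a) Let $S\succ0$, and take norms and inner products with respect to $S^{-1}$. For $x=y+e$,*

$$\frac{\det(S+xx^\top-yy^\top)}{\det S}=(1+\|x\|^2)(1-\|y\|^2)+\langle x,y\rangle^2=(1+\langle y,e\rangle)^2+\|e\|^2(1-\|y\|^2).$$

*If this ratio is positive, then $S+xx^\top-yy^\top\succ0$.*

*(b) There are $2d-1$ arms, repetitions allowed, whose sum of outer products $S_0\succ0$ satisfies $\|x_a\|_{S_0^{-1}}\le1$ for every arm $a$.*

A key-term $y$ is an average of its arms, so one of them has $\langle y,e\rangle\ge0$. If $\|y\|\le1$, exchanging that single arm for $y$ does not decrease the determinant. If $\|y\|>1$, one extra question doubles it. This gives the following algorithm.

> **Algorithm 1: Simulation by exchange**
>
> **Init:** ask the $2d-1$ arms of Lemma 3(b).
>
> **For** each request $y=\tilde x_k$, updating $S$ and $\xi$ after every question:
>
> 1. While $\|y\|_{S^{-1}}>1$, ask an arm of $k$ that maximizes $\|x\|_{S^{-1}}$.
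> 2. Ask an arm of $k$ that maximizes $x^\top S^{-1}y$.
> 3. Reply by Eq. (1).

**Theorem 4.** *Algorithm 1 is exact. On every execution and for every $i$,*

$$m_i\le i+3d+d\log_2(2+i/d).$$

### 3.2 Regret Lower Bound for Key-Term Algorithms

Fix a catalog, and measure regret either in the worst case over any class of environments or on average under any prior. Let $R_W^*(b)$ be the optimal regret with key-term questions on graph $W$ and budget $b(\cdot)$. Let $R^*_{\rm item}(b)$ be the optimal regret with item questions.

**Corollary 5.** *Let $b^+(t)=b(t)+3d+d\log_2(2+b(t)/d)$. For every key-term algorithm with budget $b$, there is an item algorithm with budget $b^+$ whose recommendations and rewards have the same law in every environment. In particular,*

$$R^*_{\rm item}(b^+)\le\inf_WR_W^*(b)\le R^*_{\rm item}(b).$$

Thus, once $b(t)\gg d$, no design of key-terms is worth more than a $1+o(1)$ factor in the budget, at any noise level. This is compatible with the experiments of [1]. Their default synthetic schedule asks fewer than $d=50$ questions in 1000 rounds, and in that range the additive term dominates.

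### 3.3 Removing the Dependence on Conversation Length

The bound of Theorem 4 grows with $\log i$. Randomization removes this growth.

**Theorem 6.** *There is an absolute constant $C$ such that every catalog and graph admit an exact simulator with*

$$\mathbb E\Big[\sup_{i\ge1}(m_i-i)\Big]\le Cd\log(2d)$$

*for every $\theta$ and every adaptive request rule.*

The simulator walks from each key-term to one of its arms by moves $z\mapsto z\pm e$. Each move contributes a surplus $ee^\top$ and an error $\pm(ze^\top+ez^\top)$. Only polynomially many moves, in $d$, are large relative to the surplus already collected, and a determinant argument pays for these. The signs of all other moves are chosen by online vector balancing, so that the surplus absorbs their errors.

## 4 Lower Bounds on Explicit Instances

In this section we show that the overheads above are necessary.

### 4.1 A Latin-Square Catalog

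Let $u_1,\dots,u_n$ be the standard basis of $\mathbb R^n$, with indices taken modulo $n$. For each *cell* $(a,c)\in\{1,\dots,n\}^2$, with row $a$, column $c$ and symbol $a+c$, create two unit arms in $\mathbb R^{4n}$:

$$x^\pm_{a,c}=\tfrac12\,(u_a,\ u_c,\ u_{a+c},\ \pm u_c).$$

Link both, with weight 1, to a key-term of their own. Its vector is

$$\tilde x_{a,c}=\tfrac12\,(u_a,\ u_c,\ u_{a+c},\ 0).$$

Request the cells of row 1, then those of row 2, and so on.

**Theorem 7.** *Let $J\ge1$ be an integer with $4^J\le n$. On this instance with $\theta=0$, every exact simulator satisfies*

$$\max_{i\le4^Jn}\mathbb E[m_i-i]\ge Jn/32,$$

*even if it knows the request sequence in advance.*

The two middle components force an economical simulator to ask many cells exactly once. Such a cell leaves an uncancelled term in the last component. Compensating for these terms costs $\Omega(n)$ questions in the recent rows, and this cost recurs whenever the number of rows doubles.

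### 4.2 A Separation in Regret

Theorem 7 concerns exact simulation. The next example shows that, at low noise, an overhead of order $d$ is needed merely to match regret.

**Proposition 8.** *Let $d\ge4$ be a power of two, $T=d/4$ and $\sigma\le1/(2d\sqrt{\ln d})$. There are a catalog, a graph and a prior on unit vectors $\theta$ for which $\log_2d$ key-term questions give regret at most $1+\log_2d$, while every algorithm with at most $d/4$ item questions has regret at least $d/8$.*

## 5 Extension of Algorithm

**Batch conversations.** The logarithm in Theorem 1 comes from having to reply along the way. It disappears when all key-terms are asked together, as in an initial questionnaire.

**Theorem 9.** *Let $\mathcal X\subset\mathbb R^d$ be finite and $y_1,\dots,y_b\in\operatorname{conv}\mathcal X$. There are $m\le b+12d$ vectors $x_1,\dots,x_m\in\mathcal X$, repetitions allowed, with*

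$$\sum_{j=1}^mx_jx_j^\top\succeq\sum_{i=1}^by_iy_i^\top.$$

*The term $12d$ cannot be replaced by anything smaller than $d-1$.*

By Lemma 2(a), these $m$ item questions reproduce the whole batch exactly.

**Time-varying contexts.** The general model of [1] lets the vectors $x_{a,t}$ change with the round. Suppose the current vectors of all arms are visible, and that both kinds of question refer to them.

**Theorem 10.** *Assume $\|x_{a,t}\|_2\le1$ and $\|\theta\|_2\le1$. For $\delta\in(0,1)$, let $\lambda=\min\{1,\sigma^2\delta^2\}$. There is a simulator under which the agent's entire history is within total variation $\delta$ of its true law, and which always satisfies*

$$m_i\le i+2d\log_2\frac{2(1+i/d)}{\lambda}.$$

## 6 Related Work

Our results connect two areas.

**Conversational bandits.** Christakopoulou et al. [2] elicit preferences through item questions, and Zhang et al. [1] introduce key-terms. Wang et al. [3] improve estimation and key-term selection. Liu et al. [4] let the agent time its questions and give an $\Omega(\sqrt{dT})$ regret lower bound. That bound is for a worst-case instance and does not compare the two kinds of question, whereas Corollary 5 compares them in every environment. Zuo et al. [5] report that averaging describes real category ratings poorly in many cases. Our upper bounds rely on averaging and do not cover other feedback models.

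**Experimental design and discrepancy.** The closest earlier results concern spectral rounding. Since $\tilde x_k\tilde x_k^\top\preceq\sum_ap_k(a)x_ax_a^\top$, a batch of $b$ key-terms is dominated by a fractional design of total weight $b$. Building on Allen-Zhu et al. [9], Lau and Zhou [10] dominate such a design with $(1+6\varepsilon)b+15d/\varepsilon$ vectors, for any $\varepsilon\in(0,1/4)$. The resulting overhead is $O(d+\sqrt{bd})$, and the square root is unavoidable for general fractional designs [10, 11]. We avoid it by keeping each item paired with its key-term and using the surplus $ee^\top$.

Several of our tools are borrowed. Determinant local search follows [7, 8, 12], and determinant doubling follows [13]. Bit-by-bit rounding is from [14], and the online balancing theorem is due to Alweiss, Liu and Sawhney [15]. Step 2 in the proof of Theorem 7 is an Alon–Boppana-type argument, in the spirit of [11].

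## 7 Conclusion

In the Gaussian model with a fixed catalog, the worst-case cost of exactly replacing $b$ key-term questions by item questions is an additive $\Theta(d\log(2+\min\{b/d,d\}))$. For a single batch it is $\Theta(d)$. The benefit of key-terms is therefore largest when the number of questions is small compared with the dimension.

We prove the logarithmic factor necessary for exact simulation. If only regret must be matched, our bounds leave the worst-case expected overhead between $\Omega(d)$ and $O(d\log d)$. Our simulators may also ask about items outside the offered set $\mathcal A_t$, so key-terms can be worth more where this is forbidden.

## 8 Appendix

**Proof of Lemma 2:**

(a) Fix the selection coins. We show by induction that, given the agent's history, $\xi\sim N(S\theta,\sigma^2S)$. The matrix $S$ is determined by that history. An item question preserves the claim, because the item is determined by the history and its noise is fresh.

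At a reply, $M_i\succeq\tilde M_i$ says that $S\succeq yy^\top$. Hence $SS^+y=y$ and $y^\top S^+y\le1$. So $\tilde r\sim N(y^\top\theta,\sigma^2)$ and $\operatorname{Cov}(\xi,\tilde r)=\sigma^2y$.

The vector $\xi-\tilde ry$ is jointly Gaussian with $\tilde r$ and uncorrelated with it, hence independent of it. Its mean is $(S-yy^\top)\theta$ and its covariance is $\sigma^2(S-yy^\top)$. This completes the induction.

The history thus has the true law for every value of the coins. In particular, it is independent of them.

(b) Fix $v$ with $q=v^\top\tilde M_iv>0$, and let $U=\sum_{j\le i}\tilde r_j\,y_j^\top v$. By exactness, $U\sim N(\pm sq,\sigma^2q)$ under $\theta=\pm sv$. For $s>0$,

$$\mathbb P_{sv}(U<0)+\mathbb P_{-sv}(U\ge0)\le2e^{-s^2q/(2\sigma^2)}.$$

Let $L$ be the sum of $r\,x^\top v$ over the first $m_i$ item questions. The likelihood ratio of the simulator's record under $\pm sv$, against $\theta=0$, is $\exp\big((\pm sL-s^2v^\top M_iv/2)/\sigma^2\big)$. The left side above is at least the expectation of the smaller of the two ratios. Therefore

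$$\mathbb E_0\exp\Big(\frac{s^2(q-v^\top M_iv)/2-s|L|}{\sigma^2}\Big)\le2.$$

Letting $s\to\infty$, Fatou's lemma gives $\mathbb P_0(v^\top M_iv<q)=0$. Apply this to all rational $v$. ∎

**Proof of Lemma 3:**

(a) The first equality is the matrix determinant lemma, and the second follows by substituting $x=y+e$. Subtracting a rank-one matrix from a positive definite matrix leaves at most one nonpositive eigenvalue. A positive determinant rules that eigenvalue out.

(b) Choose $x_1,\dots,x_{2d-1}$ to maximize $\det S_0$. Let $x$ be any arm and $\alpha=\|x\|^2_{S_0^{-1}}$. Replacing $x_j$ by $x$ has determinant ratio at most 1. Summing the formula in (a) over $j$ gives $(1+\alpha)(d-1)+\alpha\le2d-1$, so $\alpha\le1$. ∎

**Proof of Theorem 4 and Corollary 5:**

Choose coordinates in which $S_0=I$, so all arms have norm at most 1.

By convexity, each question in line 1 has $\|x\|_{S^{-1}}>1$, so it at least doubles $\det S$. In line 2 we have $\|y\|_{S^{-1}}\le1$ and $(x-y)^\top S^{-1}y\ge0$. By Lemma 3(a), lines 2 and 3 together keep $S\succ0$ and do not decrease $\det S$.

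Suppose line 1 has asked $\nu$ questions at some moment during the first $i$ requests. Then $\operatorname{tr}S\le d+i+\nu$, so

$$2^\nu\le\big(1+(i+\nu)/d\big)^d.$$

Put $s=\nu/d$. Since $s\le1+2^{s-1}$, we get $2^{s-1}\le2+i/d$, that is, $\nu\le d+d\log_2(2+i/d)$. So the loop terminates, and $m_i=2d-1+i+\nu$ obeys the stated bound. Lemma 2(a) gives exactness.

For the corollary, run the key-term algorithm and route its questions through Algorithm 1. This proves the first claim and the first inequality. For the second inequality, give each arm a key-term of its own. ∎

**Proof of Theorem 6:**

We use the following result [15, Theorem 1.1].

> There are an absolute constant $C_0\ge1$ and a randomized online algorithm with this property. Given $N$ and $\delta\in(0,1/2]$, on any fixed sequence of at most $N$ vectors in the Euclidean unit ball of $\mathbb R^D$, it assigns signs so that, with probability at least $1-\delta$, every signed prefix sum has $\ell_\infty$-norm at most $C_0\log_2(DN/\delta)$.

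If that algorithm aborts, we let it output $+1$ from then on.

By Lemma 2(a), it suffices to treat a fixed infinite request sequence and always maintain $M_i\succeq\tilde M_i$. Again normalize $S_0=I$. Choose an integer $j_0=O(\log2d)$ such that

$$j_0\ge3,\qquad2^{j_0}\ge d+1,\qquad\sum_{j>j_0}540\,C_0d^2j^32^{-j}\le\tfrac12. \tag{2}$$

Steps 1–5 describe a *run*, which maintains domination forever with probability at least $1/2$. A run starts by asking three copies of the spanner, which contributes $3I$.

*Step 1: Moves.* By Carathéodory's theorem, the run's $i$-th request $y$ is an average of at most $d+1$ of its arms. Choose a dyadic probability vector $p$ on these arms whose mean $y'$ satisfies $\|y'-y\|\le2^{-i-1}$. Over any prefix of requests,

$$\sum\big(y'y'^\top-yy^\top\big)\succeq-I. \tag{3}$$

We round $p$ one bit at a time. Suppose its entries are multiples of $2^{-\ell}$, with $\ell\ge1$. An even number of them are odd multiples. By a fixed rule, let $\chi$ equal $+1$ on half of these entries, $-1$ on the other half, and $0$ elsewhere. Replace $p$ by $p+\epsilon2^{-\ell}\chi$, for a sign $\epsilon$ specified below. The result is a probability vector whose entries are multiples of $2^{-(\ell-1)}$.

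We call this a *move of level* $\ell$. It changes the mean from $z$ to $z+\epsilon e$, where

$$\|z\|\le1,\qquad\|e\|\le\min\{1,(d+1)2^{-\ell}\}.$$

Moves with $e=0$ take the sign $+1$ and are otherwise ignored. After level 1, $p$ is concentrated on a single arm $x$, which we ask. By telescoping,

$$xx^\top-y'y'^\top=\sum_{\text{moves of this request}}\big[\epsilon(ze^\top+ez^\top)+ee^\top\big]. \tag{4}$$

*Step 2: Classes.* For each level $\ell$ and each $j\ge j_0$, keep a matrix $F_{\ell,j}$, initially $I$. The *class* of a level-$\ell$ move is the least $j\ge j_0$ with $e^\top F_{\ell,j}^{-1}e>4^{-j}$. We then add $ee^\top$ to $F_{\ell,j}$. Such a $j$ exists because all but finitely many of these matrices equal $I$.

A move of class $j$ has $2^{-j}<\|e\|\le(d+1)2^{-\ell}$, so $\ell<2j$.

If $N$ moves have level $\ell$ and class $j$, then

$$(1+4^{-j})^N\le\det F_{\ell,j}\le(1+N/d)^d.$$

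Taking logarithms and using $\ln(1+s)\le\sqrt s$ gives $N4^{-j}/2\le\sqrt{dN}$. Hence, over the entire infinite run,

$$N\le4d\,16^j\le2^{6j},\qquad\log_2\det F_{\ell,j}\le5dj. \tag{5}$$

*Step 3: Signs for classes $j>j_0$.* Group these moves by $\ell$, by $j$, and by the current value of $\lfloor\log_2\det F_{\ell,j-1}\rfloor$. There are at most $10dj^2$ possible groups of class $j$.

Within a group, let $F$ be the value of $F_{\ell,j-1}$ at its first move. At later moves of the group, $F_{\ell,j-1}\succeq F$ and its determinant is less than $2\det F$. So $F_{\ell,j-1}\preceq2F$. Each move of the group failed the test for class $j-1$, and therefore $e^\top F^{-1}e\le8\cdot4^{-j}$.

Each group obtains its signs from its own copy of the balancing algorithm, with $N=2^{6j}$ and $\delta=2^{-j}$. The inputs are the matrices $\frac{2^j}{3}ze^\top F^{-1/2}$, viewed as vectors of norm at most 1 in $\mathbb R^{d^2}$.

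Class $j_0$ will use fair coins, with a separate stream for each level. Consequently the moves of level $\ell$, their classes and their groups depend only on the requests and the coins of higher levels. Conditional on those coins, each copy receives a fixed sequence, so the cited theorem applies. By (2), all copies succeed with probability at least

$$1-\sum_{j>j_0}10dj^22^{-j}\ge\tfrac12.$$

On this event, let $G=\sum\epsilon ze^\top$ over any prefix of a group. Since $d\le2^j$, the $\ell_\infty$ bound is at most $9C_0j$. So $GF^{-1/2}$ has Frobenius norm at most $27C_0dj2^{-j}$. As $F\succeq I$, for every $v$,

$$|v^\top(G+G^\top)v|\le54C_0dj2^{-j}\,v^\top Fv.$$

Let $Q=\sum ee^\top$ over all moves so far. Then $F\preceq I+Q$. Summing over groups and using (2),

$$\sum_{\text{class}>j_0}\epsilon(ze^\top+ez^\top)\succeq-\tfrac12(I+Q). \tag{6}$$

*Step 4: Signs for class $j_0$.* Keep one matrix $B$, initially $I$, shared by all levels. Before a move of class $j_0$, repeat the following while $z^\top B^{-1}z>1/4$: ask an *extra* arm with $x^\top B^{-1}x>1/4$, and add $xx^\top$ to $B$. Such an arm exists by convexity. Each extra arm multiplies $\det B$ by more than $5/4$ and adds at most 1 to its trace, so the loop ends.

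Then choose $\epsilon$ by a fair coin and update

$$B\leftarrow B+\epsilon(ze^\top+ez^\top)+\tfrac12ee^\top.$$

Note that $B$ affects only the extra questions, never a sign.

This update is the exchange of Lemma 3(a), with $\sqrt2z$ in place of $y$ and $\epsilon e/\sqrt2$ in place of $e$. Its determinant ratio is $(1+\epsilon\gamma)^2+\beta$, where

$$\gamma=z^\top B^{-1}e,\qquad\beta=\tfrac12\,e^\top B^{-1}e\,\big(1-2z^\top B^{-1}z\big)\ge\tfrac14e^\top B^{-1}e\ge\gamma^2.$$

The two possible ratios have product $(1+\gamma^2+\beta)^2-4\gamma^2\ge1$. Hence $B$ stays positive definite, and $\log\det B$ does not decrease in expectation.

By (5), there are at most $N_0=2j_02^{6j_0}$ moves of class $j_0$. Each adds at most 3 to $\operatorname{tr}B$. Let $\rho d$ be the expected number of extra arms during a finite prefix of the requests. It is finite, because the prefix has finitely many sign patterns. Jensen's inequality gives

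$$\rho d\log(5/4)\le\mathbb E\log\det B\le d\log(1+\rho+3N_0).$$

So $\rho=O(j_0)$. By monotone convergence, the whole run asks $O(d\log2d)$ extra arms in expectation.

*Step 5: Domination.* Suppose all copies succeed. After any request, (3), (4) and (6) show that the run's item questions and requests satisfy

$$\sum xx^\top-\sum yy^\top\succeq B+2I-I+\tfrac12Q-\tfrac12(I+Q)\succ0.$$

*Step 6: Restarts.* Before each reply, the simulator checks whether this difference is positive semidefinite. At the first failure it asks the at most $d+1$ arms from Step 1. Their outer products sum to at least $yy^\top$, which restores domination. It replies, and starts a new run with fresh coins at the next request.

Thus $M_i\succeq\tilde M_i$ always holds. Given the past, each run fails with probability at most $1/2$ and has expected overhead $O(d\log2d)$. The expected number of runs is at most 2, and $m_i-i$ is nondecreasing. The theorem follows. ∎

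**Proof of Theorem 7:**

By Lemma 2(b), almost surely $M_i\succeq\tilde M_i$ for all $i$.

Fix $q\in\{2^{J+1},\dots,2^{2J}\}$, a power of two, and consider the moment when row $q$ has been answered. Write

$$h_q=m_{qn}-qn,\qquad\Delta=4(M_{qn}-\tilde M_{qn})\succeq0.$$

Let $f^\pm_{a,c}$ count the questions asked so far about $x^\pm_{a,c}$, and put

$$f_{a,c}=f^+_{a,c}+f^-_{a,c},\qquad s_{a,c}=f^+_{a,c}-f^-_{a,c},\qquad V_c=\sum_{a=1}^nf_{a,c}.$$

Call the rows $q/2<a\le q$ the *current block*. Let $X_q=\sum(f_{a,c}-1)$, summed over the cells of this block. Below, $0/0$ is read as 0.

*Step 1: Imbalance costs questions.* For $a\le q$, evaluate the quadratic form of $\Delta$ at $(u_a,0,0,-\psi)$:

$$\sum_cf_{a,c}-n-2\sum_cs_{a,c}\psi_c+\sum_cV_c\psi_c^2\ge0.$$

Taking $\psi_c=s_{a,c}/V_c$ gives

$$\sum_cf_{a,c}-n\ge\sum_c\frac{s_{a,c}^2}{V_c}. \tag{7}$$

In particular, every completed row has received at least $n$ questions, so $0\le X_q\le h_q$. The $J$ blocks are disjoint and counts never decrease. Hence

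$$h_{4^J}\ge\sum_qX_q. \tag{8}$$

*Step 2: Few cells are skipped.* The principal submatrix of $\Delta$ on the two middle components has the form

$$\begin{pmatrix}D_1&Z\\Z^\top&D_2\end{pmatrix},\qquad Z_{c,\,a+c}=f_{a,c}-\mathbf 1[a\le q].$$

Here $D_1$ and $D_2$ are diagonal and nonnegative, and each has trace $h_q$.

Let $P_c$ be the set of rows $a$ in the current block with $f_{a,c}=0$, and let $\mu=\sum_c|P_c|$. Evaluate the submatrix at $\big(u_c,\ \alpha\sum_{a\in P_c}u_{a+c}\big)$ and sum over $c$. Each symbol occurs only $q/2$ times in the block, so for $\alpha>0$,

$$0\le h_q-2\alpha\mu+\alpha^2(q/2)h_q.$$

Taking $\alpha=\sqrt{2/q}$ yields $\mu\le h_q\sqrt{q/2}$.

*Step 3: Each block is expensive.* At most $\mu+X_q$ cells of the block have $f_{a,c}\ge2$. Let $N_c\le q/2$ count the cells of the block in column $c$ with $f_{a,c}=1$. Then

$$\sum_cN_c\ge qn/2-2\mu-h_q\ge qn/2-3\sqrt q\,h_q.$$

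Suppose $h_q\le n\sqrt q/12$. Then $\sum_cN_c\ge qn/4$ and $\sum_cV_c=qn+h_q\le2qn$. A cell asked exactly once has $s_{a,c}^2=1$. By (7) and Cauchy–Schwarz,

$$X_q\ge\sum_c\frac{N_c}{V_c}\ge\frac2q\sum_c\frac{N_c^2}{V_c}\ge\frac2q\cdot\frac{(qn/4)^2}{2qn}=\frac n{16}.$$

*Step 4: Summing over blocks.* Suppose $\mathbb Eh_q<Jn/32$ for all $J$ values of $q$. We have $J/32\le2^{J/2}/24\le\sqrt q/24$. By Markov's inequality, $h_q\le n\sqrt q/12$ with probability at least $1/2$, so $\mathbb EX_q\ge n/32$. Now (8) gives $\mathbb Eh_{4^J}\ge Jn/32$, a contradiction. ∎

**Proof of Theorem 1:**

The upper bound is the smaller of those in Theorems 4 and 6.

For the lower bound, first take the $d$ basis vectors as arms, with a single key-term averaging them. By Lemma 2(b), its vector must lie in the range of $M_1$, so all $d$ arms must be asked. Hence $H(b,d)\ge d-1$. This suffices when $\Lambda=\min\{b/d,d\}<32$.

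Otherwise, take $n=\lfloor d/4\rfloor\ge d/8$ and $J=\lfloor\log_4(\Lambda/8)\rfloor\ge1$. Then $4^J\le n$ and $4^Jn\le b$. Pad the catalog of Theorem 7 with zero coordinates. This gives $H(b,d)\ge Jn/32=\Omega(d\log\Lambda)$. ∎

**Proof of Proposition 8:**

The arms are the $d$ basis vectors, all offered in every round, and $\theta$ is a uniformly random one of them. Label the arms by binary strings of length $\kappa=\log_2d$. For each position and each bit value, create a key-term linked with weight $1/\kappa$ to the matching arms.

The mean answer for a key-term is $2/d$ if it contains the best arm, and 0 otherwise. Ask one key-term per position during the first $\kappa$ rounds, and threshold each answer at $1/d$. This identifies the best arm except with probability $\kappa e^{-1/(2d^2\sigma^2)}\le\kappa/d^2$. The regret is at most $\kappa+1$.

Now fix the coins and noises of an item algorithm, and run it with $\theta=0$. It asks about or recommends at most $d/2$ arms. With probability at least $1/2$, the best arm is not among them. In that case the true execution is identical and has regret $T=d/4$. ∎

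**Proof of Theorem 9:**

Assume $\mathcal X$ spans $\mathbb R^d$, and fix $\delta>0$. A *configuration* consists of a vector $x_i\in\mathcal X$ for each $i\le b$, together with any number $r$ of extra vectors $z_1,\dots,z_r\in\mathcal X$. With $e_i=x_i-y_i$, define

$$G=\begin{pmatrix}\sum_jz_jz_j^\top&\sum_iy_ie_i^\top\\[2pt]\sum_ie_iy_i^\top&\delta I+\sum_ie_ie_i^\top\end{pmatrix}.$$

Among configurations with $G\succ0$, choose one that maximizes $(2/3)^r\det G$. Such configurations exist for large $r$. The maximum is attained because $\det G$ grows only polynomially in $r$.

Write $\overline v=(v,0)$ and $\underline v=(0,v)$, and take norms and inner products with respect to $G^{-1}$.

*Adding.* No additional extra vector improves the objective. So $\|\overline x\|^2\le1/2$ for all $x\in\mathcal X$, and by convexity $\|\overline y_i\|^2\le1/2$.

*Removing.* If $\|\overline z_j\|^2<1/3$, deleting $z_j$ would keep $G\succ0$ and improve the objective. Thus $\tau:=\sum_j\|\overline z_j\|^2\ge r/3$.

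*Exchanging.* Index $i$ contributes $gg^\top-\overline y_i\overline y_i^\top$ to $G$, where $g=\overline y_i+\underline e_i$. We claim that

$$\|\overline y_i\|^2-\|g\|^2\le\tfrac12\|\underline e_i\|^2. \tag{9}$$

This is immediate if $\|g\|>1$. Otherwise, the function

$$\phi(g')=(1+\|g'\|^2)(1-\|g\|^2)+\langle g,g'\rangle^2$$

is convex. By Lemma 3(a) and optimality, $\phi(g')\le1$ for every $g'=(y_i,x-y_i)$ with $x\in\mathcal X$. The vector $\overline y_i$ is an average of these, so $\phi(\overline y_i)\le1$. Rearranging,

$$\|\overline y_i\|^2-\|g\|^2\le\|\overline y_i\|^2\|g\|^2-\langle g,\overline y_i\rangle^2=\|\overline y_i\|^2\|\underline e_i\|^2-\langle\overline y_i,\underline e_i\rangle^2,$$

which proves (9).

*Counting.* Put $\gamma=\sum_i\langle\overline y_i,\underline e_i\rangle$ and $\eta=\sum_i\|\underline e_i\|^2$. Expanding (9) and summing gives $\gamma\ge-\frac34\eta$. The traces of the two diagonal blocks of $G^{-1}G=I$ give

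$$\tau+\gamma=d,\qquad\gamma+\eta\le d.$$

Hence $\eta\le4d$, then $\tau\le4d$, and finally $r\le12d$.

Evaluating $G\succ0$ on vectors $(v,v)$ shows that

$$\sum_jz_jz_j^\top+\sum_ix_ix_i^\top+\delta I\succeq\sum_iy_iy_i^\top.$$

Only finitely many configurations have $r\le12d$, so one of them works along a sequence $\delta\to0$.

The lower bound $d-1$ follows from the basis-vector example in the proof of Theorem 1. ∎

**Proof of Theorem 10:**

Run Algorithm 1 without its initial questions, starting from $S=\lambda I$ and $\xi\sim N(0,\sigma^2\lambda I)$. The loop uses only the current arms of the requested key-term.

Had $\xi$ been drawn from $N(\lambda\theta,\sigma^2\lambda I)$, the proof of Lemma 2(a) would give exactness. By Pinsker's inequality, the two initial laws differ in total variation by at most $\sqrt\lambda/(2\sigma)\le\delta$. The same bound therefore holds for the whole history.

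Suppose line 1 asks $sd$ questions during the first $i$ requests. The determinant argument of Theorem 4 gives

$$2^s\le\frac{\lambda+i/d+s}{\lambda}\le\frac{(1+i/d)(1+s)}{\lambda}.$$

Since $1+s\le2^{1+s/2}$, we obtain $s\le2\log_2\big(2(1+i/d)/\lambda\big)$. ∎
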